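\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbf{1}}
\def\F{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}

\title{Central Limit Theorems and Level Sets:\\ Dimension-Free Bounds for Unbounded Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integration over level sets turns a Berry--Esseen bound for sets into a bound for expectations of functions. For quasi-concave functions, the bound obtained in this way by Banerjee and Kuchibhotla is proportional to the supremum norm. It remains so when combined with the recent dimension-free theorems of Ling and Zhilova. In this article, we replace the supremum norm by a smaller quantity, which is finite for a large class of unbounded functions. The optimal rate is kept, and the constants do not depend on the dimension. The main step is a dimension-free non-uniform Berry--Esseen bound for all convex sets, which needs only second moments. We also show that the best constant in Rotar's non-uniform inequality is of exact order $d^{3/2}$.
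\end{abstract}

\section{Description of the problem}

Let $X_1,\dots,X_n$ be independent mean zero random vectors in $\R^d$ whose sum $W$ has a finite, invertible covariance matrix. (The customary factor $n^{-1/2}$ is part of $X_i$.) Let $Z$ be Gaussian with the same mean and covariance as $W$. For a Borel function $f:\R^d\to\R$ and a Borel set $A$, we study
\[
\Delta_f=|\E f(W)-\E f(Z)|,\qquad \Delta(A)=|\P(W\in A)-\P(Z\in A)|.
\]
A function $f$ is \emph{quasi-concave} if its upper level sets $A_t=\{f\ge t\}$ are convex, and \emph{quasi-convex} if $-f$ is quasi-concave. Linear maps preserve these classes, so we assume that $\Var(W)=I$.

\citet{BK} bound $\Delta_f$ by $2\|f\|_\infty\sup_t\Delta(A_t)$. For convex level sets, the optimal order of this supremum is now known \citep{Ling,Zhilova}. The factor $\|f\|_\infty$, however, charges the worst error to every level set, including those whose boundary the sum almost never approaches. It also excludes norms, maxima of linear forms and their powers. \citet{BK} reach unbounded functions only through half-space level sets, where univariate non-uniform bounds are available.

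We remove this restriction. To each convex set we attach a \emph{depth}, which for a half-space is the distance of its boundary from the origin. We prove that $\Delta(A)$ decays in the depth as it does on the line, with constants free of $d$. For example, for every quasi-convex $f\ge0$, without any smoothness,
\begin{equation}\label{eq:example}
\E e^{f(Z)/K}\le2\quad\Longrightarrow\quad \Delta_f\le CK\sum_{i=1}^n\E\min\{|X_i|^2,|X_i|^3\},
\end{equation}
where $C$ is an absolute constant.

Section~\ref{sec:lit} reviews earlier results. Section~\ref{sec:main} states the bounds for functions and for sets, and deduces the first from the second. Section~\ref{sec:app} gives applications and examples of sharpness. The bound for sets is proved in Section~\ref{sec:proof}, and Section~\ref{sec:disc} lists what remains open.

\paragraph{Notation.} We write $\gamma$ for the law of $Z$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The symbols $|\cdot|$, $\hs{\cdot}$ and $\|\cdot\|_p$ denote the Euclidean, Hilbert--Schmidt and $L^p$ norms, and $A^s=\{x:\mathrm{dist}(x,A)\le s\}$. All sets and functions are Borel. With $\varphi(t)=\min\{t^2,t^3\}$, put
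\begin{gather*}
\beta_q=\sum_i\E|X_i|^q,\qquad T(t)=\sum_i\P(|X_i|>t),\\
L=\sum_i\E\varphi(|X_i|),\qquad \Lambda=\sum_i\E\min\{|X_i|^2,|X_i|^4\}.
\end{gather*}
The positive constants $c,C$ are absolute, and $C_p$ depends only on $p$. They may change from one occurrence to the next.

\section{Literature Survey}\label{sec:lit}

We start with the level set inequality.

\begin{theorem}[{\citealp[Theorem 3.1]{BK}}]\label{thm:BK}
If $f$ is bounded, then $\Delta_f\le2\|f\|_\infty\sup_t\Delta(A_t)$.
\end{theorem}

It was originally combined with the bound $\Delta(A)\le Cd^{1/4}\beta_3$ for convex $A$, due to \citet{Bentkus} and \citet{Raic}. \citet{Ling} removed the factor $d^{1/4}$. \citet{Zhilova} proved that $\Delta(A)\le C\beta_q^{1/(q-2)}$ for every $q\in[3,4]$, and gave matching lower bounds. For quasi-concave $f$, these results yield
\begin{equation}\label{eq:known}
\Delta_f\le C\|f\|_\infty\inf_{3\le q\le4}\beta_q^{1/(q-2)}.
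\end{equation}
The case $q=4$ is an input to our proof.

\begin{theorem}[{\citealp[Theorem 1.1]{Zhilova}}]\label{thm:Z}
In every dimension, for independent mean zero summands with $\Var(W)=I$ and $\beta_4<\infty$, every convex set $A$ satisfies $\Delta(A)\le17\beta_4^{1/2}$.
\end{theorem}

\paragraph{Non-uniform bounds.} For $d=1$, \citet{Bikelis}, extending \citet{Nagaev}, showed that
\begin{equation}\label{eq:bikelis}
|\P(W\le x)-\Phi(x)|\le C\sum_i\E\varphi\Big(\frac{|X_i|}{1+|x|}\Big).
\end{equation}
A version with a separate term for large summands is in \citet[Chapter 8]{CGS}. For identically distributed vectors and convex $A$, \citet{Rotar} proved
\begin{equation}\label{eq:rotar}
\Delta(A)\le\frac{K_d\,\beta_3}{(1+\mathrm{dist}(0,\partial A))^3},
\end{equation}
where $K_d$ depends on the dimension; see also \citet{Sazonov}. \citet{KMB} give non-uniform bounds for the maximum norm in high dimensions. Corollary~\ref{cor:rotar} below shows that $K_d$ must grow with $d$. A dimension-free theorem therefore needs a weight other than the distance from the origin to the boundary.

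\paragraph{Classical tools.} The Gaussian isoperimetric inequality states that $\gamma(A^s)\ge\Phi(\Phi^{-1}(\gamma(A))+s)$. For independent vectors $\zeta_i$ in a Hilbert space and $p\ge2$, symmetrization and the Khintchine--Kahane inequality give
\begin{equation}\label{eq:MZ}
\Big\|\sum_i(\zeta_i-\E\zeta_i)\Big\|_p\le C_p\Big\|\sum_i|\zeta_i|^2\Big\|_{p/2}^{1/2}.
\end{equation}
Also $\|MZ\|_p\le C_p\hs{M}$ for every matrix $M$. These facts are in \citet{LT}. Finally, $e^{-2(1+t)^2}\le\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$.

\section{Level sets and bounds on $\Delta_f$}\label{sec:main}

One number will represent all the rates of Section~\ref{sec:lit}.

\begin{definition}
For $\lambda>0$, let $\psi_\lambda(t)=\min\{t^4/\lambda^2,\ t^3/\lambda,\ t^2/\max(\lambda,\lambda^2)\}$. The \emph{rate} $\eps$ is the positive solution of $\sum_i\E\psi_\eps(|X_i|)=1$.
\end{definition}

As a function of $\lambda$, the sum decreases strictly and continuously from $\infty$ to $0$, so $\eps$ is well defined. We have $\min\{t^2,t^4\}\le\max(\lambda,\lambda^2)\psi_\lambda(t)\le\varphi(t)$, and $\psi_\lambda(t)\le t^q/\lambda^{q-2}$ for $3\le q\le4$. Hence
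\begin{equation}\label{eq:rate}
\Lambda\le\max(\eps,\eps^2)\le L\le\min(\beta_3,d),\qquad \eps\le\inf_{3\le q\le4}\beta_q^{1/(q-2)}.
\end{equation}

\begin{definition}
A convex set $A$ is \emph{large} if $\gamma(A)>1/2$, and \emph{small} otherwise. Its \emph{depth} is
\[
\rho(A)=\begin{cases}\Phi^{-1}(\gamma(A)),&A\text{ large},\\ \sup\{s\ge0:\gamma(A^s)\le1/2\},&A\text{ small}.\end{cases}
\]
For a quasi-concave function $f$ and $q\ge2$, set
\[
[f]_q=\inf_{m\in\R}\ \sup_{t\in\R}\frac{|t-m|}{(1+\rho(A_t))^q}.
\]
\end{definition}

The depth is infinite exactly for $\emptyset$ and $\R^d$, and the ratio is then read as $0$. Taking $m=0$ shows that $[f]_q\le\|f\|_\infty$. Enlarging a large set, or shrinking a small one, does not decrease its depth. We use two consequences of isoperimetry. First, a small set of finite depth $\rho$ satisfies
\begin{equation}\label{eq:iso}
\gamma(A^s)\le\bar\Phi(\rho-s),\qquad 0\le s<\rho.
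\end{equation}
Second, if $g$ is convex and $1$-Lipschitz, $m$ is a median of $g(Z)$, and $y>0$, then
\begin{equation}\label{eq:lip}
\{g\le m+y\}\text{ is large},\quad \{g\le m-y\}\text{ is small},\quad\text{and both have depth at least }y.
\end{equation}
Indeed, $\{g\le m\}^y\subset\{g\le m+y\}$, and $\{g\le m-y\}^s\subset\{g<m\}$ for $s<y$.

\begin{theorem}\label{thm:main}
Let $f$ be quasi-concave and $q\ge2$. Then
\[
\Delta_f\le C_q\,[f]_q\,R_q,\qquad\text{where}\quad R_q=\eps+\eps^q+\sum_i\E|X_i|^q\I\{|X_i|>1\}.
\]
Both $f(W)$ and $f(Z)$ are integrable whenever $[f]_q$ and $R_q$ are finite.
\end{theorem}

\begin{theorem}\label{thm:sets}
Let $A$ be convex, $r=1+\rho(A)$ and $p\ge2$. Then
\[
\Delta(A)\le C_p\Big\{T(r/C_p)+\frac{\eps+\eps^p}{r^p}\Big\}.
\]
\end{theorem}

\subsection{Special cases}

By \eqref{eq:rate}, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:cases}
\Delta_f\le C[f]_2(\eps+\eps^2),\qquad \Delta_f\le C[f]_3(\beta_3+\beta_3^{3/2}),\qquad \Delta_f\le C[f]_4(\beta_4^{1/2}+\beta_4^2).
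\end{equation}
The bound \eqref{eq:known} is trivial unless $\eps\le1$. In that range, the first inequality in \eqref{eq:cases} improves it by replacing $\|f\|_\infty$ with $[f]_2$. If the coordinates of $\sqrt nX_i$ have bounded fourth moments and $d^2\le n$, the third inequality gives the rate $d/\sqrt n$. This rate is already optimal for indicators \citep[Theorem 1.4]{Zhilova}.

If $\eps\le1$, then Theorem~\ref{thm:sets} with $p=3$, together with $\eps\le L$ and $\varphi(t)/r^3\le\varphi(t/r)$, gives
\begin{equation}\label{eq:multibikelis}
\Delta(A)\le C\sum_i\E\varphi\Big(\frac{|X_i|}{1+\rho(A)}\Big)\le\frac{C\beta_3}{(1+\rho(A))^3}.
\end{equation}
For $d=1$ the condition $\eps\le1$ always holds, and $(-\infty,x]$ has depth $|x|$. Thus \eqref{eq:multibikelis} extends \eqref{eq:bikelis} to all convex sets and all dimensions.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
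As in the proof of Theorem~\ref{thm:BK}, we integrate over levels. Fix $K>[f]_q$ and choose $m$ such that $|t-m|\le K(1+\rho(A_t))^q$ for all $t$. If $|t-m|=Ky^q$, then $1+\rho(A_t)\ge1\vee y$. Theorem~\ref{thm:sets} with $p=q+1$, together with $\Delta(A_t)\le1$, gives
\begin{align*}
\int_\R\Delta(A_t)\,dt
&\le C_qK\int_0^\infty\Big[T\Big(\frac{1\vee y}{C_q}\Big)+\frac{\eps}{(1\vee y)^{q+1}}+\min\Big\{1,\frac{\eps^{q+1}}{y^{q+1}}\Big\}\Big]y^{q-1}\,dy\\
&\le C_qK\Big[\sum_i\E|X_i|^q\I\{|X_i|>1/C_q\}+\eps+\eps^q\Big].
\end{align*}
The part of the last sum with $|X_i|\le1$ is at most $C_q\Lambda\le C_q(\eps+\eps^q)$. So the integral is at most $C_qKR_q$.

For any random vector $Y$,
\[
\E(f(Y)-m)_+=\int_m^\infty\P(Y\in A_t)\,dt,\qquad \E(f(Y)-m)_-=\int_{-\infty}^m\P(Y\notin A_t)\,dt.
\]
For $Y=Z$ and $|t|$ large, the integrands are below $1/2$, and hence at most $\bar\Phi(\rho(A_t))$. So $f(Z)$ is integrable. Subtracting the identities for $Z$ from those for $W$ shows that $f(W)$ is integrable and that $\Delta_f\le\int\Delta(A_t)\,dt$. Now let $K\downarrow[f]_q$.
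\end{proof}

\section{Applications of Theorems~\ref{thm:main} and~\ref{thm:sets}}\label{sec:app}

\subsection{Non-negative quasi-convex functions}

For this class, the law of $f(Z)$ is all that one needs to know about $f$.

\begin{corollary}
Let $f\ge0$ be quasi-convex and $q\ge2$. If $\E\exp\{(f(Z)/K)^{2/q}\}\le2$, then $\Delta_f\le C_qKR_q$. In particular, \eqref{eq:example} holds.
\end{corollary}

\begin{proof}
Let $s\ge0$, and let $\rho$ be the depth of $\{f\le s\}$. Whether this set is large or small,
\[
e^{-2(1+\rho)^2}\le\bar\Phi(\rho)\le\P(f(Z)>s)\le2e^{-(s/K)^{2/q}}.
\]
Thus $s\le3^{q/2}K(1+\rho)^q$. For $s<0$ the set is empty. Hence $[-f]_q\le3^{q/2}K$, and Theorem~\ref{thm:main} applies. For \eqref{eq:example}, note that $R_2\le3L$.
\end{proof}

\subsection{Single-layer neural networks with convex units}

\begin{corollary}\label{cor:lip}
Let $g$ be convex and $1$-Lipschitz, let $m$ be a median of $g(Z)$, and let $q\ge2$. If $\sigma:\R\to\R$ is monotone and $|\sigma(s)-\sigma(m)|\le K(1+|s-m|)^q$ for all $s$, then $\Delta_{\sigma\circ g}\le C_qKR_q$.
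\end{corollary}

\begin{proof}
After a change of sign, $\sigma$ is non-increasing and $f=\sigma\circ g$ is quasi-concave. Suppose that $|t-\sigma(m)|>K(1+y)^q$ for some $y>0$. Then either $A_t\supset\{g\le m+y\}$ or $A_t\subset\{g\le m-y\}$, so $\rho(A_t)\ge y$ by \eqref{eq:lip}. It follows that $[f]_q\le K$.
\end{proof}

For a subspace $E$, let $R_q(E)$ denote $R_q$ computed from the orthogonal projections of the $X_i$ onto $E$.

\begin{corollary}\label{cor:net}
Let $k\ge1$, $q\ge\max(k,2)$, and
\[
f(x)=\int\big(g_\omega(x)-m_\omega-t_\omega\big)_+^k\,\mu(d\omega),
\]
where $\mu$ is a finite signed measure and the integrand is jointly measurable. Suppose that $t_\omega\ge0$, that $g_\omega$ is a convex $1$-Lipschitz function of the projection of $x$ onto a non-zero subspace $E_\omega$, and that $m_\omega$ is a median of $g_\omega(Z)$. Then
\[
\Delta_f\le C_q\sup_\omega R_q(E_\omega)\int(1+t_\omega)^{k-q}\,|\mu|(d\omega).
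\]
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:lip} in $E_\omega$ with $K=(1+t_\omega)^{k-q}$, and integrate. Each unit has Gaussian mean at most $C_q$ by \eqref{eq:lip}. So Fubini's theorem applies to both $Z$ and $W$ when the supremum is finite.
\end{proof}

For linear units, $E_\omega$ is a line and $m_\omega=0$. With $q=2$, we then recover the ReLU network bound of \citet[Theorem 5.4]{BK}, and their squared ReLU bound without its logarithmic moment. The corollary also covers units that are norms or maxima of affine functions.

\subsection{The constant in Rotar's inequality}

\begin{corollary}\label{cor:rotar}
The smallest constant $K_d$ in \eqref{eq:rotar} satisfies $cd^{3/2}\le K_d\le Cd^{3/2}$, both for independent and for independent identically distributed summands.
\end{corollary}

\begin{proof}
Put $s=\mathrm{dist}(0,\partial A)$. If $s\le4\sqrt d$, use the uniform bound $\Delta(A)\le C\beta_3$. Now let $s>4\sqrt d$. The set $A$ either contains the open centered ball of radius $s$ or lies in a half-space at distance $s$ from the origin. The median of $|Z|$ is at most $\sqrt{2d}$, so $\rho(A)\ge s/2$ by \eqref{eq:lip}. By \eqref{eq:rate}, $\eps\le\beta_3$ and $\eps^3\le\sqrt d\,\beta_3$. Theorem~\ref{thm:sets} with $p=3$ then gives $\Delta(A)\le C\sqrt d\,\beta_3(1+s)^{-3}$. This proves the upper bound.

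For the lower bound, take $X_i=(\eta_i,Z_i'/\sqrt n)$ with independent components. Here $Z_i'$ is standard Gaussian in $\R^{d-1}$, and $\eta_i$ equals $\pm1$ with probability $1/(2n)$ each and $0$ otherwise. As $n\to\infty$, $\beta_3\to1$ and $\sum_i\eta_i$ converges in law to an integer-valued variable $\Pi$. Let
\[
A=\{(x_1,x'):|x_1|+|x'|\le\sqrt d+t\}.
\]
As $n\to\infty$ and then $d\to\infty$, $\Delta(A)$ tends to $|\P(|\Pi|+\zeta\le t)-\P(|N|+\zeta\le t)|$. Here $N\sim\mathcal N(0,1)$, and $\zeta\sim\mathcal N(0,1/2)$ is independent of $\Pi$ and $N$. Gaussian convolution is injective, so this limit is positive for some $t$. Since $\mathrm{dist}(0,\partial A)\ge(\sqrt d+t)/\sqrt2$, we get $K_d\ge cd^{3/2}$ for large $d$. The remaining $d$ are covered by decreasing $c$.
\end{proof}

\subsection{Sharpness}

\begin{enumerate}
\item \emph{The quantity $[f]_q$ cannot be replaced by $[f]_{q'}$ with $q'>q$.} Let $d=1$, $n=2$ and $y\ge1$. Let $X_1=\pm y$ with probability $y^{-q}/4$ each and $0$ otherwise, and let $X_2$ be Gaussian with the remaining variance. For $f=\I_{[y,\infty)}$, we have $R_q\le C_q$ and $[f]_{q'}\le y^{-q'}$, while $\Delta_f\ge y^{-q}/8-\bar\Phi(y)$.

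\item \emph{The powers $\eps^q$ and $\eps^p$ cannot be lowered.} Let $X_i$, $1\le i\le d$, be the $i$th coordinate vector with a random sign, so that $\eps=\sqrt d$ and $\beta_3=d$. For $g(x)=d^{-1/2}\sum_j|x_j|$, we have $g(W)=\sqrt d$, while $g(Z)$ has median $m=\sqrt{2d/\pi}+O(1)$. Hence $f=-(g-m)_+^q$ has $[f]_q\le1$ and $\Delta_f\ge(\eps/6)^q$ for large $d$. Likewise, $A=\{g\le0.9\sqrt d\}$ has depth at least $\eps/10$ for large $d$, and $\Delta(A)\to1$. In particular, \eqref{eq:multibikelis} is false without a restriction on $\eps$.

\item \emph{The depth of a small set cannot be defined as $|\Phi^{-1}(\gamma(A))|$.} For the normalized simple random walk with $n$ even and $A=\{0\}$, we have $\gamma(A)=0$, but $\Delta(A)\ge cn^{-1/2}=c\eps$.
\end{enumerate}

\section{Non-uniform Berry--Esseen bound and convex level sets}\label{sec:proof}

In this section $A$ is convex, $\rho=\rho(A)<\infty$, $r=1+\rho$ and $p\ge2$. (If $\rho=\infty$, then $\Delta(A)=0$.) Theorem~\ref{thm:sets} follows from two estimates. Proposition~\ref{prop:far} decays in $r$ but lacks the factor $\eps$. Proposition~\ref{prop:near} has this factor, but also has a term $\eps^2$ that does not decay. Since $p$ is arbitrary, their ranges of use overlap.

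\subsection{A Gaussian coupling}

\begin{lemma}\label{lem:HJ}
Let $\xi_1,\dots,\xi_n$ be independent mean zero vectors, $v=\sum_i\E|\xi_i|^2$ and $M=\max_k|\xi_1+\dots+\xi_k|$. For $y>0$,
\[
\P(M>y)\le C_p\Big\{\sum_i\P(|\xi_i|>y/C_p)+(v/y^2)^{p/2}\Big\}.
\]
\end{lemma}

\begin{proof}
The Hoffmann-J{\o}rgensen inequality \citep[Proposition 6.7]{LT} gives $\P(M>4t)\le\P(M>t)^2+\sum_i\P(|\xi_i|>t)$. By iteration,
\[
\P(M>4^jt)\le\P(M>t)^{2^j}+2^j\sum_i\P(|\xi_i|>t).
\]
Choose $j$ with $2^{j+1}\ge p$, and use the maximal inequality $\P(M>t)\le\min\{1,v/t^2\}$.
\end{proof}

The next lemma is a tail version of the quadratic Wasserstein bound of \citet{FSWW}. The proof uses the flow of \citet{OV} and the exchangeable pair identity of \citet{Bonis}, truncated as in \citet{FK}.

\begin{lemma}\label{lem:couple}
Let $H=\sum_i\xi_i$ be a finite sum of independent mean zero vectors with $\Var(H)\preceq2I$. Let $\ell\ge1$ satisfy
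\[
\ell^2\ge\sum_i\E\min\{|\xi_i|^2,|\xi_i|^4\}+\hs{\Var(H)-I}^2.
\]
Then $H$ can be coupled with $G\sim\gamma$ so that, for all $y>0$,
\[
\P(|H-G|>y)\le C_p\Big\{\sum_i\P(|\xi_i|>y/C_p)+(\ell/y)^p\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} We may assume that $y$ exceeds a large constant depending on $p$. Let $\eta_i$ be $\xi_i\I\{|\xi_i|\le1\}$ minus its mean, and let $V=\sum_i\eta_i$. We have $|\xi_i-\eta_i|\le|\xi_i|+1$ and $\sum_i\E|\xi_i-\eta_i|^2\le\ell^2$. So Lemma~\ref{lem:HJ} gives the required bound for $\P(|H-V|>y/2)$. It remains to construct $G$ with $\|V-G\|_p\le C_p\ell$.

The matrix $\Var(H)-\Var(V)$ lies between $0$ and $2I$ and has trace at most $2\ell^2$. Hence $\hs{\Var(V)-I}\le3\ell$. Let $D_i=\eta_i'-\eta_i$, where the $\eta_i'$ are independent copies. Then $|D_i|\le4$ and $\sum_i\E|D_i|^4\le C\ell^2$. Using Rosenthal's inequality for the second bound,
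\begin{equation}\label{eq:D}
\sum_i\E D_iD_i^\top=2\Var(V)\preceq4I,\qquad \Big\|\sum_i|D_i|^4\Big\|_{p/2}\le C_p\ell^2.
\end{equation}

\emph{Step 2: the velocity field.} Take $Z$ independent of all these variables. For $0<\theta<\pi/2$, put $s=\tan\theta$ and
\[
Y_\theta=V\cos\theta+Z\sin\theta,\qquad v_\theta(w)=\cos\theta\;\E[Z-sV\mid Y_\theta=w].
\]
Let $e_s(x,z)=\exp\{x\cdot z/s-|x|^2/(2s^2)\}$. Weighting by $e_s(D_i,Z)$ shifts $Z$ by $D_i/s$, which replaces $V$ by $V+D_i$ in $Y_\theta$. Exchanging $\eta_i$ and $\eta_i'$ turns $(V+D_i,D_i)$ into $(V,-D_i)$. Therefore
\[
\E\big[D_i\I\{|D_i|\le s\}(1+e_s(D_i,Z))\,\big|\,Y_\theta\big]=0.
\]
Also $\E[V+\sum_iD_i\mid Y_\theta]=0$. Together, these identities give
\begin{equation}\label{eq:score}
\E[Z-sV\mid Y_\theta]=\E\Big[\Big(I-\frac12\sum_iD_iD_i^\top\Big)Z+\sum_iD_i\,h_s(D_i,Z)\,\Big|\,Y_\theta\Big],
\end{equation}
where
\[
h_s(x,z)=\begin{cases}\frac12x\cdot z+s,&|x|>s,\\[2pt] -\frac s2\big(e_s(x,z)-1-x\cdot z/s\big),&|x|\le s.\end{cases}
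\]
Let $h_s^\circ(x,z)=\frac12\{h_s(x,z)-h_s(-x,z)\}$. For a standard normal $\zeta$ and $0\le b\le1$, Taylor's formula gives $\|e^{b\zeta-b^2/2}-1-b\zeta\|_p\le C_pb^2$ and $\|e^{-b^2/2}\sinh(b\zeta)-b\zeta\|_p\le C_pb^3$. Hence
\begin{equation}\label{eq:h}
\|h_s(x,Z)\|_p\le C_p|x|,\qquad \|h_s^\circ(x,Z)\|_p\le C_p|x|\min\{1,|x|^2/s^2\}.
\end{equation}

Let $\nu$ be the sum of the laws of the $D_i$. It is symmetric, so $\sum_i\E[D_ih_s(D_i,z)]=\int x\,h_s^\circ(x,z)\,\nu(dx)$. The vector inside the expectation on the right of \eqref{eq:score} is thus $J_s+\int x\,h_s^\circ(x,Z)\,\nu(dx)$, with
\[
J_s=\Big(I-\frac12\sum_iD_iD_i^\top\Big)Z+\sum_i\big\{D_ih_s(D_i,Z)-\E[D_ih_s(D_i,Z)\mid Z]\big\}.
\]
We claim that $\|J_s\|_p\le C_p\ell$. For the first term, condition on the $D_i$ and use $\|MZ\|_p\le C_p\hs M$. Then use $\hs{\Var(V)-I}\le3\ell$, the inequality \eqref{eq:MZ} for the matrices $D_iD_i^\top$, and \eqref{eq:D}. For the second term, apply \eqref{eq:MZ} conditionally on $Z$, and then Minkowski's inequality and \eqref{eq:h} conditionally on the $D_i$. This bounds its norm by
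\[
C_p\Big\|\sum_i|D_i|^2h_s(D_i,Z)^2\Big\|_{p/2}^{1/2}\le C_p\Big\|\sum_i|D_i|^4\Big\|_{p/2}^{1/2}\le C_p\ell.
\]

\emph{Step 3: the flow.} Choose $\theta_0>0$ so small that $\|V-Y_{\theta_0}\|_p\le1$. We have
\[
v_\theta(w)=w\cot\theta-\E[V\mid Y_\theta=w]/\sin\theta.
\]
Since $V$ is bounded, Bayes' formula shows that this field is smooth, and Lipschitz in $w$ uniformly over $\theta\in[\theta_0,\pi/2]$. The laws of $Y_\theta$ solve the continuity equation with velocity $v_\theta$. Consequently, the solution of $\dot w_\theta=v_\theta(w_\theta)$ with $w_{\theta_0}=Y_{\theta_0}$ has the law of $Y_\theta$ at each time $\theta$. In particular, $G=w_{\pi/2}$ has law $\gamma$.

Write $\bar J_\theta(w)$ and $\bar h_\theta(x,w)$ for the conditional means of $J_s$ and $h_s^\circ(x,Z)$ given $Y_\theta=w$. Then
\[
G-Y_{\theta_0}=\int_{\theta_0}^{\pi/2}\bar J_\theta(w_\theta)\cos\theta\,d\theta+\int x\,a(x)\,\nu(dx),\qquad a(x)=\int_{\theta_0}^{\pi/2}\bar h_\theta(x,w_\theta)\cos\theta\,d\theta.
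\]
The first integral has $L^p$ norm at most $C_p\ell$. By \eqref{eq:h} and $d\theta\le ds$,
\[
\|a(x)\|_p\le C_p|x|\int_0^\infty\min\{1,|x|^2/s^2\}\,ds\le C_p|x|^2.
\]
The Cauchy--Schwarz inequality in each direction and \eqref{eq:D} give $|\int x\,a(x)\,\nu(dx)|^2\le4\int a^2\,d\nu$. By Minkowski's inequality, the second integral therefore has $L^p$ norm at most $C_p(\int|x|^4\,d\nu)^{1/2}\le C_p\ell$.
\end{proof}

\subsection{Bounds for deep sets}

We use two devices from \citet[Section 2.1]{Zhilova}: a balanced partition of the summands, and the midpoint identity \eqref{eq:mid}.

Split $\Var(X_i)$ according to whether $|X_i|\le1$. The first part has squared Hilbert--Schmidt norm at most $\E|X_i|^4\I\{|X_i|\le1\}$. The second part is $\preceq I$, so its squared norm is at most its trace. Thus $\sum_i\hs{\Var(X_i)}^2\le2\Lambda$. This sum is the mean of $\hs{\sum_i\pm\Var(X_i)}^2$ over independent signs. Hence the summands can be divided into two blocks, with sums $W_1,W_2$ and covariances $\Sigma_1,\Sigma_2$, such that
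\begin{equation}\label{eq:blocks}
\hs{2\Sigma_j-I}^2\le2\Lambda,\qquad j=1,2.
\end{equation}

\begin{proposition}\label{prop:far}
We have $\Delta(A)\le C_p\{T(r/C_p)+(1+\eps)^pr^{-p}\}$.
\end{proposition}

\begin{proof}
We may assume that $\rho\ge1$. We use Lemma~\ref{lem:couple} with $\ell^2=1+6\Lambda\le C(1+\eps)^2$. If $A$ is small, couple $W$ with $G\sim\gamma$. By \eqref{eq:iso}, both $\P(W\in A)$ and $\gamma(A)$ are at most $\bar\Phi(\rho/2)+\P(|W-G|>\rho/2)$, and the claim follows.

If $A$ is large, apply the lemma separately to $\sqrt2W_1$ and $\sqrt2W_2$. This gives independent pairs $(W_j,G_j)$ with $G_j\sim\mathcal N(0,I/2)$. Since $A$ is convex and
\begin{equation}\label{eq:mid}
W=\tfrac12(2W_1-G_1+G_2)+\tfrac12(2W_2-G_2+G_1),
\end{equation}
we have $\P(W\notin A)\le\sum_j\E u(2W_j-G_j)$, where $u(x)=\P(x+G_1\notin A)$. The Cauchy--Schwarz inequality for the Gaussian likelihood ratio gives $u(x+y)\le e^{|y|^2}u(x)^{1/2}$. Also $\E u(G_j)=\bar\Phi(\rho)\le e^{-\rho^2/2}$. Taking $x=G_j$ and $y=2(W_j-G_j)$, we obtain
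\[
\E u(2W_j-G_j)\le e^{\rho^2/16-\rho^2/4}+\P(|W_j-G_j|>\rho/8).
\]
So $\P(W\notin A)$ obeys the stated bound, as does $\gamma(A^c)=\bar\Phi(\rho)$.
\end{proof}

\subsection{Bounds for small summands}

For large sets we use replication, which \citet[Section 1.4]{HC} apply to rectangles and attribute to Chernozhukov and Chetverikov. For small sets we use an induction in the spirit of the method of compositions \citep{Sazonov}. It rests on the fact that a small set is typically deeper for one half of the sum than for the whole sum.

\begin{proposition}\label{prop:small}
If $|X_i|\le\delta$ almost surely for all $i$, and $\beta_4\le\delta^2$, then $\Delta(A)\le C_p(\delta r^{-p}+\delta^2)$.
\end{proposition}

\begin{proof}
We may assume that $\delta\le1$ and $p\ge12$.

\emph{Large sets.} Let $a=\gamma(A^c)>0$, $b=\P(W\notin A)$ and $m=\max(a,b)$. We claim that $|a-b|\le68\delta\sqrt m$. For $m\ge1/2$ this follows from Theorem~\ref{thm:Z}. Otherwise, put $N=\lfloor1/(2m)\rfloor\ge1/(4m)$. The vector formed by $N$ independent copies of $W$ is a sum of $nN$ independent vectors in $\R^{dN}$. It has identity covariance, and the sum of the fourth moments is at most $N\delta^2$. Theorem~\ref{thm:Z} for the convex set $A\times\dots\times A$ gives
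\[
17\sqrt N\delta\ge|(1-a)^N-(1-b)^N|\ge N(1-m)^{N-1}|a-b|\ge N|a-b|/2,
\]
which proves the claim. Since $m\le a+|a-b|$, it follows that $\Delta(A)\le C(\delta\sqrt a+\delta^2)$. Finally, $\sqrt a\le e^{-\rho^2/4}$.

\emph{Small sets.} We show by induction on $n$ that, for a constant $K$ depending only on $p$,
\begin{equation}\label{eq:ind}
\Delta(A)\le K\delta\rho^{-p}\qquad\text{whenever $\delta\le1$, $A$ is small and $\rho>0$.}
\end{equation}
Together with $\Delta(A)\le17\delta$, this proves the proposition. Note that $\eps\le1$ and $\beta_p\le\beta_4\le1$. If $\delta\ge1/100$, which includes the case $n=1$, then \eqref{eq:ind} follows from Proposition~\ref{prop:far} and Markov's inequality.

Let $\delta<1/100$. Since $\Lambda\le\delta^2$, the eigenvalues of the matrices $\Sigma_j$ in \eqref{eq:blocks} lie in $[0.49,0.51]$. Each block is therefore non-empty and has fewer than $n$ terms. Moreover, $\Sigma_j^{-1/2}W_j$ satisfies the hypothesis of the proposition with $3\delta$ in place of $\delta$. Lemma~\ref{lem:couple} with $\ell=1$, and Markov's inequality, give independent pairs $(W_j,G_j)$ with $G_j\sim\mathcal N(0,\Sigma_j)$ and
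\[
\P(|W_j-G_j|>\rho/20)\le C_p\rho^{-p}.
\]
Put $\Delta_j(x)=|\P(W_j+x\in A)-\P(G_j+x\in A)|$. Replacing one block at a time,
\[
\Delta(A)\le\E\Delta_1(W_2)+\E\Delta_2(G_1).
\]
By Theorem~\ref{thm:Z}, $\Delta_j(x)\le51\delta$ for all $x$. Let $B_j(s)=\{x:\P(G_j+x\in A^s)>1/2\}$. If $x\notin B_j(0.9\rho)$, then $\Sigma_j^{-1/2}(A-x)$ is small and has depth at least $1.25\rho$, because $1.25\sqrt{0.51}<0.9$. For such $x$, the induction hypothesis gives $\Delta_j(x)\le3K\delta(1.25\rho)^{-p}$.

By Markov's inequality and \eqref{eq:iso},
\[
\P\big(G_{3-j}\in B_j(0.95\rho)\big)\le2\gamma(A^{0.95\rho})\le2\bar\Phi(\rho/20).
\]
If $W_2\in B_1(0.9\rho)$ and $|W_2-G_2|\le\rho/20$, then $G_2\in B_1(0.95\rho)$. So both $\{W_2\in B_1(0.9\rho)\}$ and $\{G_1\in B_2(0.9\rho)\}$ have probability at most $C_p\rho^{-p}$. Hence
\[
\Delta(A)\le(6\cdot1.25^{-p}K+C_p)\,\delta\rho^{-p},
\]
where $C_p$ does not depend on $K$. Since $6\cdot1.25^{-12}<1/2$, the induction closes for $K$ large enough.
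\end{proof}

\subsection{Bounds for general summands}

We first record the effect of a shift and of a change of covariance.

\begin{lemma}\label{lem:gauss}
Let $F=A^c$ if $A$ is large, and $F=A$ if $A$ is small. For a covariance matrix $\Sigma$ with $\hs{\Sigma-I}\le1/2$, put $u_\Sigma(x)=\P(x+\Sigma^{1/2}Z\in F)$. Let $\kappa(x)=e^{-\rho^2/64}+\I\{|x|>\rho/8\}$. For any two such matrices $\Sigma,\Sigma'$:
\begin{itemize}
\item[(i)] the derivatives in a direction $y$ satisfy $|\partial_y^ju_\Sigma(x)|\le C|y|^j\kappa(x)$ for $0\le j\le3$;
\item[(ii)] $|u_\Sigma(x)-u_{\Sigma'}(x)|\le C\hs{\Sigma-\Sigma'}\,\kappa(x)$;
\item[(iii)] if $|x|\le\rho/8$, then $A'=\Sigma^{-1/2}(A-x)$ satisfies $1+\rho(A')\ge cr$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_*=A^c$ if $A$ is large, and $F_*=A^{\rho/2}$ if $A$ is small. Then $F\subset F_*$ and $\gamma(F_*)\le e^{-\rho^2/8}$. With $E=\Sigma-I$, the density of $\mathcal N(x,\Sigma)$ with respect to $\gamma$ has squared $L^2(\gamma)$ norm
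\[
\det(I-E^2)^{-1/2}\exp\{x^\top(I-E)^{-1}x\}\le2e^{2|x|^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Fstar}
\P(x+\Sigma^{1/2}Z\in F_*)\le2e^{-\rho^2/32}\qquad\text{if }|x|\le\rho/8.
\end{equation}
Thus $u_\Sigma(x)^{1/2}\le2\kappa(x)$ for all $x$.

Differentiating the Gaussian density and applying the Cauchy--Schwarz inequality gives $|\partial_y^ju_\Sigma|\le C|y|^ju_\Sigma^{1/2}$, which proves (i). Along $\Sigma_t=(1-t)\Sigma+t\Sigma'$, the logarithmic derivative of the density has the law of $\frac12(Z^\top MZ-\mathrm{tr}\,M)$, where $M=\Sigma_t^{-1/2}(\Sigma'-\Sigma)\Sigma_t^{-1/2}$. Its $L^2$ norm is at most $\sqrt2\hs{\Sigma'-\Sigma}$, so the same argument proves (ii).

For (iii), we may assume that $\rho\ge8$. The right side of \eqref{eq:Fstar} is then below $1/2$. If $A$ is large, so is $A'$, and $e^{-2(1+\rho(A'))^2}\le2e^{-\rho^2/32}$. If $A$ is small, then $(A')^{\rho/3}\subset\Sigma^{-1/2}(A^{\rho/2}-x)$, so $\rho(A')\ge\rho/3$.
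\end{proof}

We now condition on the large summands and treat them afterwards by Lindeberg's method. \citet{Zhilova} uses a cutoff of this kind for uniform bounds.

\begin{proposition}\label{prop:near}
If $\eps\le1/8$, then $\Delta(A)\le C_p\{T(r/C_p)+\eps r^{-p}+\eps^2\}$.
\end{proposition}

\begin{proof}
We may assume that $p\ge3$.

\emph{Step 1: decomposition.} Let $a=8\eps\le1$. We have $\psi_\eps(t)\ge t^4/(8\eps^2)$ for $t\le a$, and $\psi_\eps(t)=\varphi(t)/\eps\ge8t^2$ for $t>a$. With $B_i=\{|X_i|>a\}$, the definition of $\eps$ gives
\begin{equation}\label{eq:split}
\sum_i\E|X_i|^4\I_{B_i^c}\le8\eps^2,\qquad \sum_i\E\varphi(|X_i|)\I_{B_i}\le\eps,\qquad \sum_i\E|X_i|^2\I_{B_i}\le\frac18.
\end{equation}
Let $\F$ be generated by the vectors $X_i\I_{B_i}$. Put $S_i=\E[X_i\mid\F]$, $V_i=X_i-S_i$ and $S=\sum_iS_i$. The $S_i$ are independent and have mean zero. Given $\F$, the $V_i$ are independent, have mean zero, and are bounded by $2a$.

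We have $S_i=X_i$ on $B_i$. On $B_i^c$, $S_i$ equals a constant $m_i$ with $|m_i|\le a$ and $\P(B_i^c)|m_i|\le\E|X_i|\I_{B_i}$. Since $at\le t^2$ and $a^2t\le\varphi(t)$ for $t>a$, \eqref{eq:split} implies
\begin{equation}\label{eq:SV}
\sum_i\E|S_i|^2\le\frac14,\qquad \sum_i\E\varphi(|S_i|)\le2\eps,\qquad \sum_i\E|V_i|^4\le C\eps^2.
\end{equation}
As $|S_i|\le\max(|X_i|,1)$, Lemma~\ref{lem:HJ} with exponent $2p$ gives
\begin{equation}\label{eq:Stail}
\P\Big(\max_k|S_1+\dots+S_k|>\rho/32\Big)\le C_p\{T(r/C_p)+r^{-2p}\}.
\end{equation}
(For $r$ below a constant depending on $p$, this is trivial.)

\emph{Step 2: the small summands.} Let $\widehat\Sigma=\sum_i\E[V_iV_i^\top\mid\F]$ and $\Sigma_0=\E\widehat\Sigma=I-\Var(S)$. By \eqref{eq:SV}, $\hs{\Sigma_0-I}\le1/4$. Define
\[
\widehat\delta=2a+\Big(\sum_i\E[|V_i|^4\mid\F]\Big)^{1/2}+\hs{\widehat\Sigma-\Sigma_0}.
\]
The terms of $\widehat\Sigma$ are independent, so $\E\hs{\widehat\Sigma-\Sigma_0}^2\le\sum_i\E|V_i|^4$. Hence $\E\widehat\delta^2\le C\eps^2$.

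Let $F$ and $u=u_{\Sigma_0}$ be as in Lemma~\ref{lem:gauss}. If $\widehat\delta\le1/4$, then $\hs{\widehat\Sigma-I}\le1/2$. On this event, apply Proposition~\ref{prop:small} conditionally to the vectors $\widehat\Sigma^{-1/2}V_i$ and the set $\widehat\Sigma^{-1/2}(A-S)$, with $\delta=2\widehat\delta$. Together with parts (ii) and (iii) of Lemma~\ref{lem:gauss}, this gives
\[
|\P(W\in F\mid\F)-u(S)|\le C_p\big\{\widehat\delta r^{-p}+\widehat\delta^2+\widehat\delta\,\I\{|S|>\rho/8\}\big\}.
\]
If $\widehat\delta>1/4$, the same inequality is trivial. Take expectations, and bound the last term by the Cauchy--Schwarz inequality and \eqref{eq:Stail}. Since $\eps\sqrt T\le\eps^2+T$,
\begin{equation}\label{eq:first}
|\P(W\in F)-\E u(S)|\le C_p\{T(r/C_p)+\eps r^{-p}+\eps^2\}.
\end{equation}

\emph{Step 3: the large summands.} Let $G_i\sim\mathcal N(0,\Var(S_i))$ be independent of each other and of the $S_i$. Then $\E u(\sum_iG_i)=\gamma(F)$. Put $H_k=\sum_{i<k}S_i+\sum_{i>k}G_i$ and
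\[
\mathcal R(x,y)=u(x+y)-u(x)-\partial_yu(x)-\tfrac12\partial_y^2u(x).
\]
The first two moments of $S_k$ and $G_k$ agree, so
\begin{equation}\label{eq:lind}
\E u(S)-\gamma(F)=\sum_k\{\E\mathcal R(H_k,S_k)-\E\mathcal R(H_k,G_k)\}.
\end{equation}
With $\lambda_k=\E\varphi(|S_k|)\le1$, we have $\E|S_k|^2\le\lambda_k^{2/3}+\lambda_k\le2\lambda_k^{2/3}$. Hence $\sum_k\E|G_k|^3\le C\eps$ and $\sum_k\E|G_k|^p\le C_p\eps$.

Lemma~\ref{lem:gauss}(i) gives $|\mathcal R(x,y)|\le C\varphi(|y|)$: use Taylor's formula for $|y|\le1$, and bound the four terms separately for $|y|>1$. So \eqref{eq:lind} is at most $C\eps$ in absolute value, which suffices when $\rho<16$. For $\rho\ge16$, we have the finer bound
\[
|\mathcal R(x,y)|\le C\varphi(|y|)\big(e^{-\rho^2/64}+\I\{|x|>\rho/16\}\big)+\I\{|y|>\rho/16\}.
\]
To see this, let $|x|\le\rho/16$. If also $|y|\le\rho/16$, then $\kappa=e^{-\rho^2/64}$ on the segment from $x$ to $x+y$. If $|y|>\rho/16\ge1$, bound $u(x+y)$ by $1$ and the other three terms by Lemma~\ref{lem:gauss}(i).

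The Gaussian part of $H_k$ has second moment at most $1/4$. So \eqref{eq:Stail} gives $\P(|H_k|>\rho/16)\le C_p\{T(r/C_p)+r^{-p}\}$. Moreover, $\sum_k\P(|S_k|>\rho/16)\le T(\rho/16)$ and $\sum_k\P(|G_k|>\rho/16)\le C_p\eps r^{-p}$. Since $H_k$ is independent of $(S_k,G_k)$, substitution in \eqref{eq:lind} yields
\[
|\E u(S)-\gamma(F)|\le C_p\{T(r/C_p)+\eps r^{-p}\}.
\]
Adding \eqref{eq:first} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sets}}

\begin{proof}
If $\eps>1/8$, use Proposition~\ref{prop:far}. If $r^{-p}<\eps\le1/8$, use Proposition~\ref{prop:far} with exponent $2p$, and note that $r^{-2p}\le\eps r^{-p}$. In the remaining case, $\eps\le\min\{1/8,r^{-p}\}$. Then $\eps^2\le\eps r^{-p}$, and Proposition~\ref{prop:near} gives the result.
\end{proof}

\section{Discussion}\label{sec:disc}

For quasi-concave functions, the supremum norm in the level set bound can be replaced by $[f]_q$, which discounts each level set by its depth. This admits unbounded functions at no cost in the dimension. It does not improve the worst-case rate over all convex sets, which is already optimal and which enters our proof through Theorem~\ref{thm:Z}.

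Two questions remain. We have not tracked the growth of $C_p$ in $p$, so we treat only polynomial growth in the depth. Also, the depth of a small set is defined through Euclidean neighborhoods. The random walk example shows that some enlargement is necessary, but a smaller one may suffice and would give better bounds for sets such as cubes.

\end{document}
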